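# Interpretable Models of Controlled Systems: When They Exist and How Long Their Tests Must Be

Claude

*Autonomous unpublished manuscript*

## Abstract

An interpretable input/output observable operator model (IO-OOM) represents the state of a controlled system by the outcome probabilities of one fixed action sequence. Some systems of finite linear dimension have no such model. We ask which systems have one, and how long the action sequence must be. For linear dimension $k$, we show that the worst-case length is $3^{k/3+o(k)}$ and that deciding existence is PSPACE-complete. The upper bound holds for arbitrary linear spaces of matrices, and so extends bounds known for automata and nonnegative matrices. We then let actions depend on earlier observations. In that case we identify the only obstruction to an interpretable model, detect it in polynomial time, and show that the worst-case length is exactly $k(k-1)/2$.

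## 1 Introduction

The state of a dynamical system can be described by predicting the outcomes of experiments. A predictive state representation (PSR) may use a different action sequence for each coordinate of its state. The interpretable IO-OOMs of Jaeger (1998) use one action sequence for all coordinates, so that the state is a probability distribution that can be sampled by a single experiment. Singh, James, and Rudary (2004) showed that this is a real restriction, by exhibiting a four-state system with no interpretable IO-OOM of any dimension. Later work, such as that of Thon and Jaeger (2015), uses more general representations. To our knowledge, the class of systems that do have an interpretable IO-OOM has not been studied.

The closest results concern deterministic machines with $k$ states. The shortest input sequence that identifies the initial state has worst-case length $3^{k/6+o(k)}$ (Rystsov, 1980). Deciding whether one exists is PSPACE-complete, while the adaptive version is solvable in polynomial time with worst-case length $k(k-1)/2$ (Lee & Yannakakis, 1994). The rate $3^{k/3+o(k)}$ is known for synchronizing partial automata (Rystsov, 1980) and for positive products of nonnegative matrices (Gerencsér, Gusev, & Jungers, 2018). Alur, Courcoubetis, and Yannakakis (1995) treat probabilistic machines, but ask to identify a hidden state from one run, whereas we ask that the distribution of outcomes determine the state.

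The known upper bounds count subsets of a finite state set. A system of finite linear dimension need have no such set. Subsets become subspaces, of which there are infinitely many, and the routine replacement of counting by linear independence gives only $k^k$.

In this paper we prove that the true rate for general systems is $3^{k/3+o(k)}$, the square of the rate for deterministic machines. The upper bound is our main result; the lower bound adapts a known counter. We also show that the adaptive bound for deterministic machines holds for all systems, with linear dimension in place of the number of states. Finally, we extend the theorem on nonnegative matrices to completely positive maps.

## 2 Complete Experiments

Consider a system with finite action and observation sets and linear dimension $k\ge2$, given by a linear PSR with $k$ core tests and update matrices $M_{ao}$. We write states as row vectors, and all maps on them act on the right. The states reached by histories span $\mathbb R^k$. Hence there is a unique column $e$ with $xe=1$ for every state $x$, and $\sum_oM_{ao}e=e$ for every action $a$. The prediction of a test $t=a^1o^1\cdots a^no^n$ is $xm_t$, where $m_t=M_{a^1o^1}\cdots M_{a^no^n}e$.

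A *plan* is a finite tree: either it is empty, or it is an action followed by a plan for each observation. An action sequence is a plan that ignores observations. Let $T(\pi)$ be the set of tests at the leaves of $\pi$, so that $\sum_{t\in T(\pi)}m_t=e$.

A plan *separates* a subspace $C$ if every nonzero $x\in C$ has $xm_t\ne0$ for some $t\in T(\pi)$. It is *complete* if it separates the whole space, that is, if these $m_t$ span $\mathbb R^k$. Prolonging a branch preserves separation, so the leaves can always be given equal depth.

An *interpretable model based on $\pi$* is a linear model whose state consists of the predictions of union-tests that partition $T(\pi)$. When $\pi$ is an action sequence, this is an interpretable IO-OOM.

**Lemma 1** *A system has an interpretable model based on $\pi$, of any dimension, if and only if $\pi$ is complete. It then has one of dimension $k$.*

**Proof** In such a model every prediction is linear in the predictions of the union-tests, so $\pi$ is complete. Conversely, choose a basis $m_{t_1},\dots,m_{t_k}$ with $t_i\in T(\pi)$, numbered so that $m_{t_k}$ has nonzero coefficient in $e$. Partition $T(\pi)$ into $\{t_1\},\dots,\{t_{k-1}\}$ and the rest. The weight vectors of these union-tests are $m_{t_1},\dots,m_{t_{k-1}}$ and $e-\sum_{i<k}m_{t_i}$. They form a basis, and changing to this basis gives the model. □

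The span of the $m_t$ with $|t|\le n$ grows strictly with $n$ until it is $\mathbb R^k$. Thus every line is separated by a sequence of length at most $k-1$. In particular, $k-1$ recorded random actions always reveal the state, and our question concerns deterministic experiments.

## 3 Fixed Action Sequences

The upper bound makes no use of probabilities. Let $X=\mathbb C^k$, let $e$ be any column, and give each action $a$ a linear space $\mathcal B_a$ of complex $k\times k$ matrices. For $w=a_1\cdots a_n$, let $\mathcal B_w$ be the span of the products $B_1\cdots B_n$ with $B_i\in\mathcal B_{a_i}$. The empty sequence gets $\mathbb CI$. Say that $w$ separates $C$ if $x\mathcal B_we\ne0$ for all nonzero $x\in C$. Taking $\mathcal B_a=\operatorname{span}_o M_{ao}$, the sequences that separate $X$ are exactly the complete ones.

We build a sequence in rounds, as Gerencsér et al. (2018) do for automata. Each round makes enough progress to pay for repeating the earlier rounds. The new work is to show that when no such round is available, the system is close to a counter with at most $3^{k/3+o(k)}$ values.

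### 3.1 Funnels

A *target* is a list of nonzero subspaces of $X$ whose dimensions sum to at most $k$. A sequence separates a target if it separates each member. A sequence $v$ *funnels* a target $\mathcal C$ into a target $\mathcal C'$ if, for every nonzero subspace $H$ of a member of $\mathcal C$, some $B\in\mathcal B_v$ makes $HB$ a nonzero subspace of a member of $\mathcal C'$. It is *lossless* on $\mathcal C$ if it funnels $\mathcal C$ into $(X)$. Funnels have two basic properties.

- **Composition.** Suppose $v$ funnels $\mathcal C$ into $\mathcal C'$. If $w$ funnels $\mathcal C'$ into $\mathcal C''$, then $vw$ funnels $\mathcal C$ into $\mathcal C''$. If $w$ separates $\mathcal C'$, then $vw$ separates $\mathcal C$.

- **Cutting.** Suppose $v$ funnels $(C)$ into $\mathcal C'$. Repeated use of the definition gives $P_l\in\mathcal B_v$ and a chain
$$C=K_0\supsetneq K_1\supsetneq\cdots\supsetneq K_m=0,\qquad K_l=K_{l-1}\cap\ker P_l,\tag{1}$$
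with each piece $K_{l-1}P_l$ inside a member of $\mathcal C'$. The dimensions of the pieces sum to $\dim C$. Moreover, $v$ funnels $(C)$ into the list of pieces: given $H$, use the first $l$ with $H\not\subseteq K_l$. If $\mathcal C'=(X)$, any matrix of $\mathcal B_v$ that is nonzero on $C$ can serve as $P_1$.

The *weight* of a target is $\Psi(\mathcal C)=\sum_{C\in\mathcal C}f(\dim C)$, where $f(r)=r\log_2(2r)$ and $f(0)=0$. If positive integers $a_i$ sum to $R$, all but a largest one are at most $R/2$, so
$$\sum_i f(a_i)\le f(R)-(R-\max_i a_i).\tag{2}$$
Also, for integers $0\le r\le R\le k$,
$$R-r\le f(R)-f(r)\le(R-r)\log_2(6k).\tag{3}$$

### 3.2 Loops That Make Little Progress

Put $\rho=\lceil k^{1/3}\rceil$ and $\tau=\rho\log_2(12k)$. Let $N$ be a positive integer, to be chosen later. All constants in $O(\cdot)$ are absolute, and in particular independent of $N$.

Suppose $u$ funnels $(X)$ into $\mathcal C=(C_1,\dots,C_s)$. Write $r_j=\dim C_j$ and $d=\sum_jr_j$. A *basic loop* is a sequence $vu$, where $|v|\le N$ and $v$ is lossless on $\mathcal C$. A *loop of order $m$* is a concatenation of $m\ge0$ basic loops, and it is *short* if $m\le k^5$. Every loop funnels $\mathcal C$ into itself. Throughout this subsection we assume:

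**(A)** No loop of order at most $k^7$ funnels $\mathcal C$ into a target of weight at most $\Psi(\mathcal C)-\rho$.

**Lemma 2** *There is a target $\mathcal G$ of total dimension $d$, with each member inside a member of $\mathcal C$, such that for every short loop $y$:*

*(i) each matrix of $\mathcal B_y$ is zero or injective on each member of $\mathcal G$;*

*(ii) $y$ funnels $\mathcal G$ into no target of weight at most $\Psi(\mathcal C)-\rho$.*

**Proof** Start with $\mathcal G=\mathcal C$. If (i) fails for $y$, cut every member using $y$ and the target $(X)$, beginning with the offending matrix on the offending member. By (2), the weight falls by at least one. Then cut the pieces using $u$, which returns them to members of $\mathcal C$ without raising the weight. As $\rho(k^5+1)\le k^7$, assumption (A) stops this process after fewer than $\rho$ steps. It also applies after one more short loop, which gives (ii). □

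Assign each member of $\mathcal G$ to one $C_j$ containing it. Let $G_j$ be a largest member assigned to $C_j$, or $0$ if there is none. Write $g_j=\dim G_j$, $S=\{j:g_j>0\}$ and $g(I)=\sum_{i\in I}g_i$.

For a short loop $y$ and a member $G$ of $\mathcal G$, a *landing* is a nonzero restriction $B|_G$, with $B\in\mathcal B_y$, whose image lies in some $C_j$. We call such a $j$ a *destination* of $G$. Every member has a landing, and landings are injective.

**Lemma 3** *We have $\sum_j(r_j-g_j)<\tau$. For every short loop, and every choice of a destination $\sigma(i)$ for each $G_i$ with $i\in S$, the map $\sigma$ is injective on some $I\subseteq S$ with $g(I)>d-2\tau$.*

**Proof** Choose a destination and a corresponding landing for every member of $\mathcal G$. Let $R_j$ be the total dimension of the members sent to $j$, and $\mu_j$ their largest dimension (zero if there are none).

Form a target by listing $C_j$ when $R_j\ge r_j$, and listing the images of the members sent to $j$ otherwise. The loop funnels $\mathcal G$ into this target. By (2) and (3), its weight is at most $\Psi(\mathcal C)-\sum_j(r_j-R_j)_+$. Lemma 2(ii) and $\sum R_j=\sum r_j$ now give
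$$\sum_j(R_j-r_j)_+=\sum_j(r_j-R_j)_+<\rho .$$
Using Lemma 2(ii) for the empty loop, and then (2) and (3),
$$\Psi(\mathcal C)-\rho<\Psi(\mathcal G)\le\sum_j\big(f(R_j)-R_j+\mu_j\big)\le\Psi(\mathcal C)+\rho\log_2(6k)-d+\sum_j\mu_j .$$
Thus $\sum_j\mu_j>d-\tau$. Applied to the empty loop and the assignment defining the $G_j$, this is the first claim.

For the second, extend $\sigma$ to all members, select a largest member sent to each destination, and keep the selected members that are among the $G_i$. By the first claim, we discard total dimension less than $\tau$. □

For $i\in S$ and a short loop $y$, let $E_i(y)=\mathcal B_y|_{G_i}$ and $q_i(y)=\dim E_i(y)$. By Lemma 2(i), evaluation at any nonzero $x\in G_i$ is an isomorphism from $E_i(y)$ to $x\mathcal B_y$. If $yz$ is short, $\phi\in E_i(y)$ and $0\ne x\phi\in G_j$, then
$$x\phi\,\mathcal B_z\subseteq x\mathcal B_{yz},\qquad\text{and so}\qquad q_j(z)\le q_i(yz).\tag{4}$$

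The next lemma says that a loop makes independent copies of almost all the $G_j$.

**Lemma 4** *For every loop $z$ of order at most $k^2$, there is $J\subseteq S$ with $g(J)\ge d-O(\tau^2)$ such that the evaluation map $\bigoplus_{j\in J}G_j\otimes E_j(z)\to X$ is injective.*

**Proof** Landings and destinations in this proof refer to $y=zu$.

*Most destinations are unique.* Choose destination maps $\sigma_0,\sigma_1$ that differ at every index with more than one destination. Let $I_0,I_1$ be their sets from Lemma 3. Put $I^*=I_0\cap I_1$ and $A=\{i\in I^*:\sigma_0(i)\ne\sigma_1(i)\}$.

Let $\sigma$ take the value $\sigma_0(i)$ or $\sigma_1(i)$ with equal probability, independently for each $i$. For $i\in A$, the only indices in $I^*$ that can be sent to $\sigma_0(i)$ are $i$ and at most one other, which also lies in $A$. So $\sigma_0(i)\notin\sigma(I^*)$ with probability at least $1/4$. Hence some $\sigma$ has
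$$\sum_{j\notin\sigma(I^*)}r_j\ge g(A)/4 .$$
By Lemma 3, this $\sigma$ is injective on a set $I'\subseteq I^*$ with $g(I')>d-6\tau$. Since $r_{\sigma(i)}\ge g_i$, the left side is less than $6\tau$. Therefore $g(I^*\setminus A)>d-28\tau$, and the indices in $I^*\setminus A$ have unique and distinct destinations.

*Most landings are unique up to a scalar.* For $i\in I^*\setminus A$, the landings of $G_i$ together with zero form a vector space $L_i$. We use the fact that two isomorphisms $\alpha,\beta$ between the same nonzero finite-dimensional complex spaces have a singular combination $\alpha-\lambda\beta$. If $g_i=r_{\sigma_0(i)}$, this gives $\dim L_i=1$ at once.

Fewer than $2\tau$ indices in $I_0$ have $g_i<r_{\sigma_0(i)}$. Remove those among them with $g_i<3\tau$ from $I^*\setminus A$, and call the result $J$. Then $g(J)\ge d-28\tau-6\tau^2$. It remains to show $\dim L_i=1$ for $i\in J$ with $g_i\ge3\tau$.

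Follow the orbit of such an $i$ under $\sigma_0$. A step arriving at $j$ lowers $g$ by at most $r_j-g_j$, so steps from distinct elements of $I_0$ lower it by less than $\tau$ in all. Every $j$ with $g_j>2\tau$ belongs to $I_0$. Hence the orbit stays in $I_0$ and is a cycle $Z$, with $g_j>2\tau$ throughout.

For $j\in Z$, a landing in $C_{\sigma_0(j)}$ maps a subspace of $G_j$ of codimension less than $\tau$ into $G_{\sigma_0(j)}$. By (4),
$$q_j(y^{m+1})\ge q_{\sigma_0(j)}(y^m)\qquad(j\in Z,\ 0\le m<k^2),$$
all these loops being short. The sum $\sum_{j\in Z}q_j(y^m)$ lies between $1$ and $k^2$, so for some $m<k^2$ all these inequalities are equalities.

Suppose $\phi_1,\phi_2\in L_i$ are independent. As $g_i>2\tau$, some $x\ne0$ has both $x_1=x\phi_1$ and $x_2=x\phi_2$ in $G_{\sigma_0(i)}$. These vectors are independent by Lemma 2(i). By (4) and equality of dimensions, evaluation at either is an isomorphism from $E_{\sigma_0(i)}(y^m)$ onto $x\mathcal B_{y^{m+1}}$. So some nonzero $\psi\in E_{\sigma_0(i)}(y^m)$ kills a vector $x_1-\lambda x_2$, contradicting Lemma 2(i).

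*Independence.* Take the chain (1) for $u$, with $C=X$ and target $\mathcal C$. For $i\in J$ and nonzero $\psi\in E_i(z)$, the *level* of $\psi$ is the least $l$ with $\psi P_l\ne0$. Then $G_i\psi\subseteq K_{l-1}$, so $\psi P_l$ is a landing in any $C_j$ containing $K_{l-1}P_l$. Different indices in $J$ therefore use different levels. Since $\dim L_i=1$, elimination gives a basis of $E_i(z)$ with distinct levels.

Consider a relation $\sum x_\psi\psi=0$ over all these basis maps. If some $x_\psi\ne0$, take such a $\psi$ of least level $l$ and multiply by $P_l$. Only $x_\psi\psi P_l$ survives, and it is nonzero because landings are injective. Thus the relation is trivial. □

These copies depend on the loop. We now find one system of coordinates that serves all basic loops.

**Lemma 5** *There are a set $J\subseteq S$ and, for $j\in J$, spaces $T_j$ of dimension $n_j$ with bilinear maps $G_j\times T_j\to X$, written $x*\theta$, such that*
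$$\sum_{j\in J}g_jn_j\le k+2k/\rho\tag{5}$$
*and the following holds. For every basic loop $vu$ there are a set $J_v\subseteq J$ and, for $j\in J_v$, distinct indices $i(j)$, subspaces $D_j\subseteq C_{i(j)}$ and linear maps $\phi_j:D_j\to G_j$, with*

*(i) $\sum_{j\in J_v}\dim D_j\ge d-O(\tau^2)$;*

*(ii) every $B\in\mathcal B_v$ acts on $D_j$ as $x\mapsto(x\phi_j)*\theta$ for some $\theta\in T_j$.*

**Proof** Let $\Phi(z)=\sum_{j\in S}g_j\min(q_j(z),\rho)$, an integer at most $k\rho$. Starting from the empty loop, prepend basic loops as long as one of them increases $\Phi$. We obtain $z$ of order at most $k^2$ with $\Phi(yz)\le\Phi(z)$ for every basic loop $y$.

Take $J$ from Lemma 4, so that $\sum_Jg_jq_j(z)\le k$. Delete from $J$ the indices with $q_j(z)\ge\rho$. This lowers $g(J)$ by at most $k/\rho\le\tau^2$.

*The coordinates.* Let $\hat X=\operatorname{Hom}(\mathcal B_{uz},X)$, and define $\iota:X\to\hat X$ by $\iota(x)(P)=xP$. This is injective because $uz$ is lossless on $(X)$. Fix a linear left inverse $\kappa$.

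Let $H_j=\operatorname{Hom}(\mathcal B_{uz},E_j(z))$. For $x\in G_j$ and $\theta\in H_j$, write $x\theta$ for the element $P\mapsto x\,\theta(P)$ of $\hat X$. Tensoring Lemma 4 with the dual of $\mathcal B_{uz}$ shows that $\bigoplus_JG_j\otimes H_j\to\hat X$ is injective.

Call $\theta\in H_j$ *realized* if the subspace $\{x\in G_j:x\theta\in\iota(X)\}$ has dimension at least $(1-1/\rho)g_j$. Let $T_j$ be the span of the realized elements, and set $x*\theta=\kappa(x\theta)$. Choosing a basis of realized elements in each $T_j$ exhibits independent subspaces of $\iota(X)$ of total dimension at least $(1-1/\rho)\sum g_jn_j$. Since $\rho\ge2$, this proves (5).

*A basic loop.* Let $y=vu$. Choose landings and destinations $\sigma$, and take $I$ from Lemma 3. For $j\in\sigma(I)$, let $i(j)\in I$ be its preimage and $\phi_j$ the chosen landing of $G_{i(j)}$. Put
$$D_j=\{x\in G_{i(j)}:x\phi_j\in G_j\},\qquad h_j=\dim D_j,$$
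and put $h_j=0$ for other $j$. For $j\in\sigma(I)$ we have $g_j\ge h_j\ge g_{i(j)}-(r_j-g_j)$. Hence $\sum h_j>d-3\tau$ and $\sum(g_j-h_j)<3\tau$.

When $h_j>0$, (4) gives $q_{i(j)}(yz)\ge q_j(z)$. Let $U$ consist of the $j\in J$ with $h_j>0$ for which this is strict. Then
$$\Phi(z)\ge\Phi(yz)\ge\sum_{j\in S}h_j\min(q_j(z),\rho)+\sum_{j\in U}h_j\ge\Phi(z)-3\tau\rho+\sum_{j\in U}h_j ,$$
so $\sum_Uh_j\le3\tau\rho$. The set $U'$ of indices with $h_j<(1-1/\rho)g_j$ satisfies $g(U')\le\rho\sum(g_j-h_j)<3\tau\rho$. Thus $J_v=J\setminus(U\cup U')$ satisfies (i).

For $j\in J_v$, consider the map $\psi\mapsto(\phi_j|_{D_j})\psi$ from $E_j(z)$ to $\mathcal B_{yz}|_{D_j}$. It is injective by Lemma 2(i), and it is onto because $j\notin U$. So for $B\in\mathcal B_v$ and $P\in\mathcal B_{uz}$ there is a unique $\theta(P)\in E_j(z)$, linear in $P$, with
$$xBP=(x\phi_j)\,\theta(P)\qquad(x\in D_j).$$
This says $\iota(xB)=(x\phi_j)\theta$. Since $j\notin U'$, the element $\theta$ is realized, and applying $\kappa$ gives (ii). □

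### 3.3 The Upper Bound

Let $\Delta=O(\tau^2)$ be an integer, depending only on $k$, that bounds the loss in Lemma 5(i). We now choose
$$N=\left\lceil(\Delta+1)\,k^{4\Delta}\,3^{k/3+k/\rho}\right\rceil=3^{k/3}\,2^{O(k^{2/3}\log^3k)}.$$
The last step of the next proof is the triangular independence argument familiar from extremal set theory (Frankl, 1982).

**Lemma 6** *If (A) holds and some sequence separates $\mathcal C$, then a sequence of length less than $N$ does.*

**Proof** Given $v$, choose for each $i$ a basis $c_{i,1},\dots,c_{i,r_i}$ of $C_i$ and matrices $B_{i,1},\dots,B_{i,r_i}\in\mathcal B_v$. We call
$$F=\prod_{i=1}^s\det\big(c_{i,p}B_{i,l}\,\xi_{i,l}\big)_{p,l\le r_i}$$
a *form of $v$*. It is multilinear in the $d$ column vectors $\xi_{i,l}$. A sequence $vw$ separates $C_i$ exactly when the functionals $x\mapsto xB\xi$, with $B\in\mathcal B_v$ and $\xi\in\mathcal B_we$, span the dual of $C_i$. So $vw$ separates $\mathcal C$ exactly when some form of $v$ does not vanish identically on $(\mathcal B_we)^d$. This condition is unaffected by permuting the arguments of a form.

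We claim that one space $\mathcal W$, of dimension at most $N$, contains a permuted copy of every form of $v$, for every basic loop $vu$.

Apply Lemma 5. Put $h_j=\dim D_j$ for $j\in J_v$ and $h_j=0$ otherwise, and let $\delta=d-\sum h_j\le\Delta$. Permute the blocks of arguments so that the blocks $i(j)$ occur in increasing order of $j$. Changing bases only rescales $F$, so let the basis of $C_{i(j)}$ begin with a basis of $D_j$. Apply the Laplace expansion along those rows. Each resulting term is a form in $\delta$ exceptional arguments, multiplied by a factor
$$\det\big((x_p*\theta_l)\,\xi_l\big)_{p,l\le h_j},\qquad x_p\in G_j,\quad\theta_l\in T_j,$$
for each $j\in J_v$. The other arguments are dealt to these factors in order.

The $j$th factor is alternating in the $x_p$ and multilinear in the $x_p$ and $\theta_l$. It therefore lies in a space, determined by $j$ and $h_j$, of dimension at most
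$$\binom{g_j}{h_j}n_j^{h_j}\le k^{g_j-h_j}\,3^{g_jn_j/3},$$
where we used $n\le3^{n/3}$ for integers $n\ge0$.

For given $\delta$, there are at most $k^\delta$ choices of exceptional positions. There are at most $k^\delta$ choices of the $h_j$, since $\sum(r_j-h_j)=\delta$. Forms in the exceptional arguments span dimension $k^\delta$, and $\sum(g_j-h_j)\le\delta$. Summing over $\delta\le\Delta$ and using (5) proves the claim.

Now suppose a shortest sequence $w$ separating $\mathcal C$ has length at least $N$. For $0\le m\le N$, write $w=v_mw_m$ with $|v_m|=m$. Each $v_m$ is lossless on $\mathcal C$, so it has a permuted form $F_m\in\mathcal W$ that does not vanish on $(\mathcal B_{w_m}e)^d$. If $m<m'$, then $v_mw_{m'}$ is shorter than $w$, so $F_m$ vanishes on $(\mathcal B_{w_{m'}}e)^d$. Hence $F_0,\dots,F_N$ are linearly independent, a contradiction. □

**Theorem 7** *For any spaces $\mathcal B_a$ of complex $k\times k$ matrices and any column $e$, if some sequence separates $X$, then one of length at most $3^{k/3}2^{O(k^{2/3}\log^3k)}$ does.*

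**Proof** Start with $u$ empty and $\mathcal C=(X)$. While (A) fails, append the offending loop to $u$ and replace $\mathcal C$ by the lighter target. Each round multiplies $|u|+N$ by at most $k^7+1$, and there are at most $f(k)/\rho=O(k^{2/3}\log k)$ rounds. When (A) holds, append the sequence from Lemma 6. The result separates $X$ and has length at most $N(k^7+1)^{f(k)/\rho}$. □

### 3.4 Hard Systems

Can a stochastic system require this many steps? A partial automaton has a set of cells and a partial map on them for each letter. A word is *carefully synchronizing* if it is defined on every cell and takes all cells to the same cell.

**Lemma 8** *From a partial automaton with $n\ge2$ cells, one can construct in polynomial time a rational PSR of linear dimension $n+1$ that has a complete sequence if and only if the automaton has a carefully synchronizing word. The shortest such sequence is one step longer than the shortest such word.*

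**Proof** The nominal states are the cells and an initial state $\bot$. There are three kinds of actions.

- A letter $a$ emits a uniformly random cell $c$. If the current state is $c$ and $a$ is defined there, the state follows $a$. Otherwise it becomes $\bot$.
- The action $\mathit{read}_c$ emits 1 if the state is $c$ and 0 otherwise. The state becomes $\bot$.
- The action $\mathit{jump}$ moves to a uniformly random cell and emits its name.

Every nominal state is known with certainty after some history, and the reads together with the constant function span all functions of the nominal state. So the linear dimension is $n+1$, and a change of basis gives the PSR.

Let $v$ be the longest prefix of a complete sequence that consists of letters. The observations during $v$ do not depend on the starting state, and after a read or jump the state is known. Hence a cell $c$ and $\bot$ give different outcome distributions only if the next action is some $\mathit{read}_{c^*}$ and $v$ takes $c$ to $c^*$. This must hold for all $c$, so $v$ is carefully synchronizing.

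Conversely, suppose $v$ takes all cells to $c^*$. Consider the outcome of $v\,\mathit{read}_{c^*}$ that names the successive cells on the path from $c$ and ends in 1. It has positive probability from $c$ and from no other state. These tests together with $e$ span $\mathbb R^{n+1}$. □

**Theorem 9** *Among systems of linear dimension $k$ that have an interpretable IO-OOM, the worst-case length of the shortest action sequence on which one can be based is $3^{k/3+o(k)}$. Deciding whether the system given by a rational minimal PSR has an interpretable IO-OOM is PSPACE-complete.*

**Proof** The upper bound follows from Lemma 1 and Theorem 7.

For the lower bound we recall a ternary counter of the kind used by Rystsov (1980) and Martyugin (2010). Among $k-1$ cells take $m=\lfloor(k-1)/3\rfloor\ge2$ groups $(i,0),(i,1),(i,2)$. The letters below are undefined wherever not specified.

- *Start* sends each group $i$ to $(i,0)$, and any leftover cells to $(1,0)$.
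- *Increment $i$* fixes the groups above $i$, sends $(i,0)$ to $(i,1)$ and $(i,1)$ to $(i,2)$, and sends $(i',2)$ to $(i',0)$ for $i'<i$.
- *Finish* sends every $(i,2)$ to $(1,0)$.

Only *start* is defined everywhere. After it the occupied cells spell a ternary number, and each legal increment adds one. The groups can be merged only at the value $3^m-1$. So the shortest carefully synchronizing word has length $3^m+1$, and Lemma 8 applies.

Existence of a carefully synchronizing word is PSPACE-complete (Martyugin, 2014), so Lemma 8 also gives hardness. For membership, scale $e$ and the $M_{ao}$ to be integral, and let $\Gamma_w=\sum_{t\in T(w)}m_tm_t^T$. Then $w$ is complete exactly when $\det\Gamma_w\ne0$, and
$$\Gamma_{aw}=\sum_oM_{ao}\Gamma_wM_{ao}^T .$$
By Theorem 7, the determinant for a shortest complete $w$ has at most exponentially many bits. It is therefore nonzero modulo some prime with polynomially many bits. Guess this modulus, guess $w$ from right to left while storing only $\Gamma_w$ modulo it, and accept if the determinant is nonzero. Savitch's theorem removes the guessing. □

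## 4 Adaptive Plans

What changes if the experiment may react to its observations? We return to real vectors and put $X_0=\{x:xe=0\}$. An action $a$ is lossless on a nonzero subspace $C$ if no nonzero vector of $C$ is killed by every $M_{ao}$. Such an action *moves* $C$ to $CM_{ao}$ if $o$ is the only observation with $CM_{ao}\ne0$. Otherwise it *branches* $C$. Moves preserve dimension.

A *trap* is a nonempty family of linearly independent nonzero subspaces of $X_0$, such that every action that is lossless on a member moves it to a member. The example of Singh et al. (2004) has the simplest kind of trap: the differences among three of its nominal states form a plane on which neither action is lossless.

A subspace *escapes within $n$ steps* if at most $n$ moves take it to a subspace not contained in $X_0$, or at most $n-1$ moves take it to a subspace that some action branches. The next proof adapts the partition refinement of Lee and Yannakakis (1994) to subspaces.

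**Lemma 10** *Let $2\le r\le k$. Either there is a trap, or every $r$-dimensional subspace escapes within $k-r$ steps. For a rational PSR, a polynomial-time procedure finds a trap or certifies the second alternative.*

**Proof** We maintain a list of independent subspaces of $X_0$, each of dimension at least $r$. It starts as $(X_0)$, or empty if $r=k$. Given a member $K$ and an action $a$ lossless on it, define for each observation $o$ and member $K'$
$$K_{o,K'}=\{x\in K:\ xM_{ao}\in K',\ \ xM_{ao'}=0\text{ for }o'\ne o\}.$$
These subspaces are independent, because the injective map $x\mapsto(xM_{ao})_o$ on $K$ sends them into independent subspaces. If none equals $K$, replace $K$ by those of dimension at least $r$. Repeat as long as possible.

The sum of $\dim K-r+1$ over the list starts at $k-r$. Every replacement lowers it; when there are two or more pieces, this uses $r\ge2$. So there are at most $k-r$ replacements.

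After $n$ replacements, every $r$-dimensional subspace contained in no member escapes within $n$ steps. This is clear for $n=0$. If $C\subseteq K$ lies in no $K_{o,K'}$, then $a$ either branches $C$ or moves it to a subspace contained in no old member, which gives the induction step.

If the final list is empty, the second alternative holds. Otherwise every lossless action moves each member into a member, and the members of largest dimension form a trap.

Each subspace that occurs is the annihilator of at most $k$ columns $M_{a^1o^1}\cdots M_{a^no^n}\xi$, where $n\le k$ and $\xi$ is $e$ or a coordinate vector. Storing these columns keeps all numbers of polynomial size. □

**Theorem 11** *A system of linear dimension $k$ has an interpretable model based on some plan if and only if it has no trap. In that case a plan of depth at most $k(k-1)/2$ suffices, and this bound is attained for every $k\ge2$. For rational minimal PSRs, existence is decidable in polynomial time.*

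**Proof** No plan separates a member $C$ of a trap, by induction on depth. The empty plan fails since $C\subseteq X_0$. Otherwise the first action must be lossless on $C$, and then a subplan must separate a member of the trap.

Now suppose the second alternative of Lemma 10 holds for all $r$, as it must if there is no trap. We show that every subspace $C$ of dimension at most $r$ is separated in depth $d_r=\sum_{i=1}^r(k-i)$. The case $r=1$ was noted in Section 2. Let $\dim C=r\ge2$. A move followed by a plan separating the new subspace separates the old one, so we may make the moves of an escape. Call the resulting subspace $C$ again. There are three cases.

- If $C\not\subseteq X_0$, use a plan separating $C\cap X_0$. It separates $C$ because its weight vectors sum to $e$.
- If $a$ branches $C$ and no $M_{ao}$ is injective on $C$, take $a$ and then separate $CM_{ao}$ after each observation $o$.
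- If $a$ branches $C$ and $M_{ao}$ is injective on $C$, choose $o'\ne o$ with $CM_{ao'}\ne0$ and take $a$. After $o'$, separate a line in $CM_{ao'}$. The vectors of $C$ that annihilate all tests in this branch form a proper subspace $C'$. After $o$, separate $C'M_{ao}$.

Every remaining task concerns a subspace of dimension less than $r$. The total depth is thus at most $(k-r)+d_{r-1}=d_r$, and $d_k=k(k-1)/2$. Lemma 1 gives the model, and running Lemma 10 for each $r$ decides existence.

For sharpness, known for deterministic machines, take nominal states $1,\dots,k$. There are actions that exchange $i$ and $i+1$ with a constant observation, a probe that reports whether the state is $k$ without changing it, and the action *jump*. Bringing each starting state to position $k$ and probing it gives a complete plan, and the linear dimension is $k$.

In any complete plan, follow the branch on which all probes are negative, up to its end or its first jump. Two starting states that are never probed on this branch would give the same outcome distribution, so at least $k-1$ are probed. Starting state $c$ needs $k-c$ upward moves, and an exchange moves only one state upward. The depth is therefore at least $(k-1)+\sum_{c=2}^k(k-c)=k(k-1)/2$. □

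## 5 Matrix Spaces and Primitive Sets

Gerencsér et al. (2018) proved that the shortest positive product from a set of nonnegative $k\times k$ matrices, when one exists, has worst-case length $3^{k/3+o(k)}$. This is the case of the following statement in which each $\mathcal B_a$ is spanned by matrix units.

**Corollary 12** *If $\mathcal B_w$ is the space of all $k\times k$ matrices for some $w$, then this holds for some $w$ of length at most $3^{k/3+o(k)}$. The rate is optimal.*

**Proof** Let $L$ be the bound in Theorem 7. Apply that theorem to the given spaces and to their transposes. For each nonzero column $\xi$, some $v'$ of length at most $L$ makes $\mathcal B_{v'}\xi$ the whole column space. For each nonzero row $x$, some $v$ of length at most $L$ has $x\mathcal B_v=X$.

Suppose $H\in\mathcal B_u$ has rank $r\ge2$. Factor $H=UV$ with inner dimension $r$, and choose $v$ as above for a row of $V$. Then $V\mathcal B_vU$ is a space of $r\times r$ matrices of dimension at least $r$. Put $c=\lfloor\sqrt{r-1}\rfloor$. The matrices of rank at most $r-c$ form an algebraic cone of codimension $c^2<r$, so this space contains a nonzero one. Hence $\mathcal B_{uvu}$ contains a nonzero matrix of rank at most $r-c$.

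Starting from $I$, after $O(\sqrt k)$ such steps we have a rank-one matrix $\xi x\in\mathcal B_u$ with $|u|\le2^{O(\sqrt k)}L$. With $v'$ and $v$ chosen for $\xi$ and $x$, the space $\mathcal B_{v'uv}$ contains every rank-one matrix. Optimality follows from the nonnegative case. □

Taking $\mathcal B_a$ to be the span of the Kraus operators of a completely positive map, we obtain the optimal exponential rate for the shortest composition of given maps that has full Kraus rank.

## 6 Conclusion and Future Work

We have determined the cost of reading the whole predictive state from one deterministic experiment. A fixed action sequence may need $3^{k/3+o(k)}$ steps and never needs more, and its existence is PSPACE-complete to decide. With feedback, traps are the only obstruction, they can be found in polynomial time, and the worst case is $k(k-1)/2$ steps.

These results concern exact identification. They do not bound the condition number of the map from states to outcome distributions, which governs how much data is needed to learn the model. Finding short experiments that are also well conditioned is the natural next problem.
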